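# How Many Rounds Are Needed to Add Actions in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that asks a human for new actions usually waits for each answer before deciding where to ask next. We determine how much this waiting is worth when the expert's actions are drawn from known distributions. In an MDP with $S$ states and horizon $H$, any sequential strategy, including the Bayes-optimal one, can be matched to within $\epsilon$ using only $H$ batches of requests. The number of requests grows by a factor of $((H/\epsilon)\log S)^{O(H)}$, whatever the original budget. For short horizons this is tight in both respects. With $H-1$ batches the factor is polynomial in $S$, and a factor of $(\log S)^{\Omega(H)}$ remains necessary even with $\exp((\ln S)^{1/3})$ batches.

## Introduction

Mandel et al. 2017 proposed that a reinforcement learning agent should direct a human expert to the states where new actions are most useful. Their method, Expected Local Improvement (ELI), chooses one state at a time, and their Lemma 1 concerns its behavior as the number of requests goes to infinity. This design puts the human in a loop, so a thousand new actions take a thousand rounds of waiting, however many experts are available.

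It is not clear that the loop can be shortened. A new action changes which later states can be reached and which earlier actions are worth taking. The best strategy may therefore move back and forth through the MDP, with every request depending on all earlier answers.

We show that one round per timestep is enough. Call the *price* of $r$ batches the worst-case factor by which the number of requests must grow to match a sequential strategy. For fixed accuracy $\epsilon\le 1/2$, large $S$, and $4\le H\le(\ln S)^{1/61}$, Theorems 1 and 3 give the following.

| Number of batches | Price |
|---|---|
| $1\le r<H$ | $S^{\Theta(1)}$ |
| $H\le r\le \exp((\ln S)^{1/3})$ | $(\ln S)^{\Theta(H)}$ |

For $r=H$, the second row holds for all $4\le H\le(\ln S)^{0.99}$, and the price becomes polynomial in $S$ at a horizon of order $\ln S$. Theorem 2 treats the Dirichlet prior of Mandel et al. With a fixed number of outcomes, a single batch then suffices, at a price that does not depend on $S$.

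## Details of the Setting

**Outcomes** There are $S\ge2$ states, a start distribution, a horizon $H$, and a finite set of $O$ outcomes. Outcome $o$ at state $s$ gives reward $R(s,o)\ge0$ and next state $T(s,o)$. Any sequence of at most $H$ outcomes has total reward at most 1. An action is a distribution over outcomes. Each state begins with a finite, nonempty set of *initial* actions.

**Experts** A request can be made at any state $s$. It adds at $s$ an independent action drawn from a distribution $\mu_s$. The $\mu_s$ are arbitrary. The agent knows the MDP and the $\mu_s$, and it sees the outcome distribution of each added action.[1]

**Strategies** The *value* of a strategy is the expected optimal return of the MDP after all its requests. A *sequential* strategy with budget $B$ makes at most $B$ requests and sees each answer before the next request. An *$r$-batch* strategy submits $r$ lists of requests and sees the answers to one list before writing the next. Both may be randomized, and neither is limited in computation.

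**Price** $\mathrm{Price}_\epsilon(S,H,r)$ is the infimum of the $\alpha$ with the following property. On every instance with at most $S$ states and horizon $H$, every sequential strategy with any budget $B$ is matched to within $\epsilon$ by an $r$-batch strategy with at most $\alpha B$ requests. Asking $B$ times at every state shows that the price is at most $S$.

[1] We thus count human effort and treat experience in the environment as free. A method such as ELI, which estimates actions from episodes, is a sequential strategy in our sense, since those episodes can be simulated. The Orchard domain below shows that Theorem 1 fails if the $\mu_s$ are themselves uncertain.

## Details of Related Approaches

**Growing action sets** Chandak et al. 2020 study learning while the action set changes, and Xu et al. 2025 study when to pay for generating an action. Zhang et al. 2026 allocate queries to a collaborator across states in order to reduce estimation error. Batched bandits (Perchet et al. 2016) limit the rounds spent learning about a fixed set of actions. Our question concerns the rounds spent building the action set.

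**Stochastic probing** The closest results compare adaptive and non-adaptive selection of random items. The gap in value is constant for submodular objectives (Gupta, Nagarajan, and Singla 2017; Bradac, Singla, and Zuzic 2019) and polylogarithmic for subadditive ones (Li, Liu, and Zhang 2025). Trade-offs in the number of rounds are known under submodularity assumptions (Agarwal, Assadi, and Khanna 2019; Esfandiari, Karbasi, and Mirrokni 2021). Unfortunately, the optimal return of an MDP is not subadditive in its actions, since $H$ actions can each be worthless without all the others. These results therefore do not apply.

**Conditioning and resampling** Our upper bound uses two known ideas. Conditioning on a short message biases only a few independent variables (Raz 1998; Unruh 2007), and a mildly biased variable can be produced from unbiased samples by rejection (Harsha et al. 2010). We apply them to a random sketch of *where* an imagined run made its useful requests. We then use the Markov property to move between imagined runs during an episode.

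**Proofs of sequential work** Our lower bounds borrow from depth-robust graphs (Erdős, Graham, and Szemerédi 1975) and their use in forcing sequential computation (Mahmoody, Moran, and Vadhan 2013; Cohen and Pietrzak 2018). Christ et al. 2026 study limits on verification in the related random oracle model. The obstacle in our setting is that an MDP cannot compare an expert's answer with an earlier claim, because it remembers only its current state. We enforce consistency through the budget instead.

## Proof of Theorem 1

**Theorem 1. (One batch per timestep)** *There is an absolute constant $C$ such that for all $S\ge2$, $H\ge1$ and $0<\epsilon\le1$,*
$$\mathrm{Price}_\epsilon(S,H,H)\le\left(C(H/\epsilon)^4\ln^2S\right)^H .$$

The batch strategy privately simulates a run of the sequential strategy. It asks the expert at a few of the states where that run found useful actions. It then simulates new runs in which the expert's real answers are the useful ones. Repeating this $H$ times builds a tree of runs, and an episode can walk down this tree while taking only real actions.

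Fix a sequential strategy with budget $B$. By fixing its random seed without lowering its value, we may assume that it is deterministic. We first shorten its runs. Let $\beta=\lceil B/S\rceil$, and serve its requests from *blocks* of $\beta$ actions, ordering a new block at a state when the previous one is used up. At most $\min(B,\,B/\beta+S)$ blocks are ordered. Pad this number to $n=\min(B,2S)$, and note that $n\beta\le4B$.

A *run* is a sequence of blocks $X=(x_1,\dots,x_n)$. The state $s_t=s_t(X)$ of block $t$ is a function of $x_{<t}$. Given $x_{<t}$, the block $x_t$ has law $\nu_{s_t}=\mu_{s_t}^{\otimes\beta}$. Let $P$ be the law of $X$, and let $\pi^X$ be a deterministic optimal policy for the strategy's final action set. Each added action used by $\pi^X$ is attributed to one block.

Throughout, $0<\eta\le1/20$, $\Lambda=\ln(nS/\eta)$, and $\delta=\eta/\Lambda\le1/20$.

**Lemma 1. (Selection)** *Let $Y_1,\dots,Y_N$ be independent copies of $Y$. Suppose $\Pr[Y\in E]\le p\le1$ and $N\ge\ln(1/\eta)/p$. There is a randomized rule that either fails or returns one of the $Y_i$, and that for every set $F$ returns an element of $F$ with probability exactly $\frac{1-\eta}{p}\Pr[Y\in E\cap F]$.*

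*Proof.* The probability that some $Y_i$ lies in $E$, and the first such $Y_i$ lies in $F$, is $\sigma\Pr[Y\in E\cap F]$, where
$$\sigma=\sum_{i=0}^{N-1}(1-\Pr[Y\in E])^i\ge\frac{1-(1-p)^N}{p}\ge\frac{1-\eta}{p}.$$
Return that element with probability $(1-\eta)/(p\sigma)$, and otherwise fail. □

**Lemma 2. (Sketching)** *Let $U(X)\subseteq[n]$ be any set of marked blocks, and let $\bar u=\mathbb E|U(X)|$. There is a procedure that, given $X\sim P$, makes one batch of requests and outputs a run $X'$ and a set $D\subseteq U(X)\cap U(X')$ such that:*

1. *$X'\sim P$. For $t\in D$ we have $s_t(X')=s_t(X)$, and the expert returned the block $x'_t$ at that state.*
2. *$\Pr[t\in D\mid X]\le\delta$ and $\Pr[t\in D\mid X']\le\delta$ for every $t$.*
3. *$\mathbb E|D|\ge\delta\big((1-5\eta)\bar u-3\eta\big)$.*
4. *The expected number of blocks requested is at most $6n$.*

*Proof.* If $\bar u=0$, return $X'=X$ and $D=\emptyset$. Otherwise form a *sketch* $Z$ by including the pair $(t,s_t)$ independently with probability $\delta$ for each $t\in U(X)$. We write $t\in Z$ if $Z$ contains a pair with index $t$. The sketch records no actions. Define
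$$g_t(z)=\Pr[Z=z\mid x_1,\dots,x_t],\qquad \rho_t(z)=\frac{g_t(z)}{g_{t-1}(z)},\qquad\Theta=\frac{en}{\eta\bar u}.$$
By Bayes' rule, $\rho_t(z)$, viewed as a function of $x_t$, is the density with respect to $\nu_{s_t}$ of the law of $x_t$ given $x_{<t}$ and $Z=z$.

*The batch.* For each $(t,s)\in Z$, request a separate pool of $N=\lceil\Theta\ln(1/\eta)\rceil$ blocks at $s$. The expected number of blocks is $\delta\bar uN\le2en\ln(1/\eta)/\Lambda\le6n$, which is claim 4.

*The new run.* We generate $x'_1,\dots,x'_n$ in order, each from its conditional law given $x'_{<t}$ and $Z$. If $t\notin Z$, we sample $x'_t$ privately.

If $(t,s)\in Z$, then $s_t(X')=s$ almost surely, because we have conditioned on $Z$. Write $\rho$ for the density from which $x'_t$ must be drawn. Give each block $y$ in pool $t$ a coin that accepts with probability $\rho(y)\mathbf 1[\rho(y)\le\Theta]/\Theta$. Given $(X,Z)$, this pool is independent of $x'_{<t}$, and each trial accepts with probability at most $1/\Theta$. Lemma 1 therefore selects a block with density $(1-\eta)\rho\,\mathbf 1[\rho\le\Theta]$. If it succeeds, use that block as $x'_t$ and put $t$ in $D$. Otherwise sample $x'_t$ privately, with density proportional to $\rho-(1-\eta)\rho\,\mathbf 1[\rho\le\Theta]$. In total $x'_t$ has density $\rho$.

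Thus $(X',Z)$ has the same law as $(X,Z)$. Since every index in $D$ is in $Z$, claims 1 and 2 and the inclusion $D\subseteq U(X)\cap U(X')$ follow. Moreover,
$$\mathbb E|D|=(1-\eta)\Big(\delta\bar u-\sum_t\Pr[t\in Z,\ \rho_t(Z)>\Theta]\Big).\tag{1}$$

*Removing $t$ from the sketch.* Let $\kappa=\delta/(1-\delta)$. If $t\notin z$, write $z+t=z\cup\{(t,s_t)\}$. Then
$$\Pr[Z=z+t\mid X]=\kappa\,\mathbf 1[t\in U(X)]\,\Pr[Z=z\mid X].\tag{2}$$
Put $q_t(z)=\Pr[t\in U(X)\mid x_{<t},Z=z]$. Since $s_t$ is determined by $x_{<t}$, taking conditional expectations in (2) gives
$$g_t(z+t)\le\kappa g_t(z),\qquad g_{t-1}(z+t)=\kappa q_t(z)g_{t-1}(z).$$
Hence $\rho_t(z+t)\le\rho_t(z)/q_t(z)$. Using (2) again,
$$\begin{aligned}\Pr[t\in Z,\ \rho_t(Z)>\Theta]&=\kappa\Pr[t\in U(X),\ t\notin Z,\ \rho_t(Z+t)>\Theta]\\&\le\kappa\Pr[t\in U(X),\ q_t(Z)<\eta\bar u/n]+\kappa\Pr[\rho_t(Z)>e]\\&\le\kappa\eta\bar u/n+\kappa\Pr[\rho_t(Z)>e].\end{aligned}\tag{3}$$
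The last step follows from the definition of $q_t$.

*Few blocks are biased.* For all $\rho\ge0$ we have $\rho\,\mathbf 1[\rho>e]\le e(\rho\ln\rho-\rho+1)$. Integrating against $\nu_{s_t}$ and averaging over $(x_{<t},Z)$ gives
$$\Pr[\rho_t(Z)>e]\le e\,I(x_t;Z\mid x_{<t}),$$
where $I$ is mutual information in nats. By the chain rule, these informations sum to at most the entropy of $Z$.

To bound that entropy, let $\theta=\eta/(nS)$ and apply Gibbs' inequality with the distribution $\theta^{|z|}/(1+\theta)^{nS}$ on sets of index–state pairs. The entropy is at most
$$\Lambda\,\mathbb E|Z|+nS\theta=\eta\bar u+\eta.$$
So the sum of (3) over $t$ is at most $\kappa\big((1+e)\eta\bar u+e\eta\big)\le\delta(4\eta\bar u+3\eta)$. Substituting into (1) proves claim 3. □

Let $\lambda_h$ be the joint law of $X\sim P$ and the state at step $h$ of an episode that follows $\pi^X$. Let $J=\lceil\log_2(n/\eta)\rceil$ and $L=\lceil\ln(1/\eta)/\delta\rceil$. Call an action *real* if it is initial or was returned by the expert.

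**Lemma 3. (Switching)** *Fix $h$. Given $X\sim P$, one can make $(J+1)L$ parallel calls to Lemma 2, whose output runs we call children of $X$, so that the following holds. There is a randomized rule that, given a state $s$, either fails or returns a run $X^*$ for which $\pi^{X^*}(h,s)$ is real. If $\pi^X(h,s)$ is initial, it returns $X$ without inspecting the children. Otherwise it returns a child or fails. If $(X,s)\sim\lambda_h$, with $s$ independent of the calls given $X$, then the rule fails with probability at most $13\eta$, and*
$$\Pr[\text{success},\ (X^*,s)\in F]\le\lambda_h(F)\quad\text{for every }F.$$

*Proof.* Let $w_t(X)$ be the probability that $\pi^X$ takes an action from block $t$ at step $h$. Then $\sum_tw_t(X)\le1$. The part of $\lambda_h$ on which an added action is taken gives mass $w_t(X)P(dX)$ to $(X,s_t(X))$, for each $t$. The rule leaves the other part of $\lambda_h$ unchanged.

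Truncate each weight in binary:
$$2^{-J}\lfloor2^Jw_t(X)\rfloor=\sum_{i=0}^J2^{-i}\,\mathbf 1[t\in U_i(X)].$$
This defines sets $U_0(X),\dots,U_J(X)$. For each $i$, call Lemma 2 with marked set $U_i$ a total of $L$ times, independently given $X$. Write $(X'_i,D_i)$ for the output of one such call.

Suppose $\pi^X(h,s)$ comes from block $t$. The rule picks $i$ with probability $2^{-i}\mathbf 1[t\in U_i(X)]/w_t(X)$, and fails with the remaining probability (or if $w_t(X)=0$). It then applies Lemma 1, conditionally on $X$, to the $L$ calls for $U_i$, with the event $t\in D_i$ and $p=\delta$.

A selected child $X^*$ has $s_t(X^*)=s$ and $t\in U_i(X^*)$. Hence $w_t(X^*)>0$, so $\pi^{X^*}(h,s)$ comes from block $t$ of $X^*$, which is real.

For each $t$, the resulting measure on $X^*$ is
$$\sum_i2^{-i}\,\frac{1-\eta}{\delta}\Pr[X'_i\in dX^*,\ t\in D_i]\ \le\ \sum_i2^{-i}\,\mathbf 1[t\in U_i(X^*)]\,P(dX^*)\ \le\ w_t(X^*)P(dX^*),$$
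by claim 2 of Lemma 2. This proves the domination by $\lambda_h$.

Finally, let $W=\mathbb E\sum_tw_t(X)$ and $W'=\sum_i2^{-i}\,\mathbb E|U_i(X)|$, so that $W-\eta\le W'\le1$. By claim 3, the total mass of the measures above is at least
$$(1-\eta)\big((1-5\eta)W'-6\eta\big)\ge W'-12\eta\ge W-13\eta.$$
The rule needs a child with probability $W$, so it fails with probability at most $13\eta$. □

*Proof of Theorem 1.* Set $\eta=\epsilon/(26H^2)$. Simulate a root run privately. In batch $j=1,\dots,H$, apply Lemma 3, for every $h$, to every run at depth $j-1$, using fresh randomness and fresh requests. Every run in this tree has law $P$, and every internal run has $\Gamma=H(J+1)L$ children.

To bound the value, consider a walker that starts at the root and plays one episode. At step $h$, it applies the switching rule to its current run and state. It moves to the returned run $X^*$ and takes the action $\pi^{X^*}(h,s)$. After a failure it takes arbitrary initial actions. Given the tree, this is a history-dependent policy that uses only real actions, so its expected return is at most the optimal one.

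Whenever the walker inspects the children of a run, it leaves that run or fails. So given its past, the calls made at its current run still have the law assumed in Lemma 3. Switching at step $h$ therefore acts on (run, state) pairs as a fixed sub-probability kernel. By Lemma 3, this kernel sends any measure dominated by $\lambda_h$ to another such measure, and loses mass at most $13\eta$. Taking the current run's action sends $\lambda_h$ to $\lambda_{h+1}$.

The walker starts with law $\lambda_1$. By induction, after switching at step $h$, its law on the event of no failure is dominated by $\lambda_h$ and has mass at least $1-13\eta h$. Its expected reward at step $h$ is thus at least that of $\pi^X$ minus $13\eta h$. The total loss is at most $13\eta H^2=\epsilon/2$.

Each child costs at most $6n\beta\le24B$ requests in expectation, so the tree costs at most $48B\Gamma^H$ in expectation. Stop before any batch that would bring the total above $96B\Gamma^H/\epsilon$. By Markov's inequality this loses at most another $\epsilon/2$. Since $n\le2S$,
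$$96\Gamma/\epsilon=O\big(H^3\epsilon^{-2}\ln^3(2H/\epsilon)\ln^2S\big)\le C(H/\epsilon)^4\ln^2S.\qquad\square$$

The exponent is smaller when an episode needs only a few new actions.

**Corollary 1. (Sparse use)** *Suppose the final policy of a deterministic sequential strategy with budget $B$ takes at most $\bar k$ added actions per episode in expectation. For every $r\le H$, it is matched to within $\epsilon+\bar k/(r+1)$ by an $r$-batch strategy with at most $(C(H/\epsilon)^4\ln^2S)^rB$ requests.*

*Proof.* Build only $r$ levels of the tree. By the domination above, the walker in the full tree descends at most $\bar k$ times in expectation. It therefore goes below depth $r$ with probability at most $\bar k/(r+1)$. □

## Proof of Theorem 2

**Theorem 2. (Dirichlet experts)** *Suppose every $\mu_s$ is the Dirichlet distribution on $O\ge2$ outcomes with all parameters equal to $c>0$. For $0<\epsilon\le1$, every sequential strategy with budget $B$ is matched to within $\epsilon$ by one batch of at most $C_{O,c}\,\epsilon^{-1}\ln^{O}(4H/\epsilon)\,B$ requests.*

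*Proof.* The constants below depend only on $O$ and $c$. Let $\gamma=\epsilon/(4H)$. For an action $p$, put $\tilde p_o=(1-\gamma)p_o+\gamma/O$, and let $o^*$ be a largest coordinate. Consider the box of actions $q$ with $|q_o-\tilde p_o|\le\tilde p_o/(2O)$ for all $o\ne o^*$.[2]

This box is symmetric about $\tilde p$, and on it every coordinate, including $o^*$, is within a factor of 2 of that of $\tilde p$. A closed halfspace containing $\tilde p$ contains at least half the box by volume. Its Dirichlet probability is therefore at least
$$m(p)=C_1^{-1}\prod_{o\ne o^*}\tilde p_o^{\,c}.$$
Since $\tilde p_o\ge(p_o+\gamma)/O$ and $p_{o^*}\ge1/O$, a Dirichlet action satisfies
$$\mathbb E\frac1{m(p)}\le C_2\left(\int_0^1\frac{x^{c-1}}{(x+\gamma)^c}\,dx\right)^{O-1}\le C_3\ln^{O-1}(1/\gamma).$$

Simulate the sequential strategy privately. For every action $p$ it receives at a state $s$, request $\lceil2\ln(1/\gamma)/m(p)\rceil$ real actions at $s$. The expected total is at most $C_4B\ln^O(1/\gamma)$.

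Condition on the simulation, and let $V_h$ be its optimal value function. Score an action $q$ at $(h,s)$ by $\sum_oq_o\big(R(s,o)+V_{h+1}(T(s,o))\big)$. This is linear in $q$, with coefficients in $[0,1]$. Call $s$ *bad* if, for some $h$, no real action at $s$ scores at least $V_h(s)-\gamma$. When the optimal simulated action at $(h,s)$ is an added action $p$, the score of $\tilde p$ is at least $V_h(s)-\gamma$. The halfspace bound then shows that each state is bad with probability at most $H\gamma^2$.

Play the real action with the highest score. The event of ever reaching $s$ is independent of the answers at $s$, so an episode meets a bad state with probability at most $H^2\gamma^2\le\epsilon/4$. Until then, each step loses at most $\gamma$ in expectation relative to $V_h$. The total loss is at most $\epsilon/2$. Cancelling the batch when its size exceeds $2/\epsilon$ times the bound on its expectation loses at most another $\epsilon/2$. □

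[2] This is a simple form of the Macbeath region argument used for random polytopes (Bárány and Larman 1988).

## Lower Bound Domains

**Theorem 3. (Tightness)** *Let $\epsilon\le1/2$.*

*(a) If $1\le r<H<S$, then $\mathrm{Price}_\epsilon(S,H,r)\ge\sqrt{\lfloor(S-1)/H\rfloor}\,/\,(2H)$.*

*(b) If $k=\lfloor(H-1)/4\rfloor\ge1$, and $m\ge8$ is an integer with $m^{2k(m+2)}\le S$, then $\mathrm{Price}_\epsilon(S,H,H)\ge(m/8)^k/(8km)$.*

*(c) If $S$ is sufficiently large, $4\le H\le(\ln S)^{1/61}$, and $r\le\exp((\ln S)^{1/3})$, then $\mathrm{Price}_\epsilon(S,H,r)\ge(\ln S)^{H/400}$.*

In (b), taking $m=\lfloor(\ln S)^{0.005}\rfloor$ gives $(\ln S)^{\Omega(H)}$ for $9\le H\le(\ln S)^{0.99}$. Taking $m=16$ gives $S^{\Omega(1)}$ at a horizon of order $\ln S$. For fixed $H$, Theorem 1 and part (b) place the exponent of $\ln S$ in the price of $H$ batches between $\lfloor(H-1)/4\rfloor-1$ and $2H$. We do not determine it exactly.

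Each domain has an absorbing sink. Unless stated otherwise, rewards are zero, and both the initial action and the expert's action at a state lead to the sink. At a *gate*, the expert returns an action that pays 1 and leads to the sink. Every state other than the sink can occur at only one timestep.

We consider batch strategies with at most $Q$ requests and use one observation repeatedly. Suppose an answer is uniform over $b$ values, and call it *anticipated* if it lies in a set of at most $Q$ values fixed by the requests of the same and earlier batches. Then the probability that any answer is anticipated is at most $Q^2/b$.

**Relay** proves (a). It has $H$ layers of $b=\lfloor(S-1)/H\rfloor$ states, and starts at a fixed state of the first layer. The last layer consists of gates. Elsewhere, the expert draws a uniform state of the next layer and returns an action leading there. A sequential strategy obtains value 1 with $H$ requests.

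An answer is anticipated if it leads to a state requested in the same or an earlier batch. Positive return requires a path of $H$ added actions. If none is anticipated, their batch numbers strictly increase, which is impossible for $r<H$. So with $Q=\sqrt b/2$ the value is at most $1/4$. □

**Combination Lock** proves (b). Let $b=m^{2k}$. There are $k$ levels of $b$ rooms each, followed by $b$ gates. The episode begins by entering a fixed room of level 1. Entering a room means moving to one of its positions $u\in[m]$, uniformly at random. Four steps follow.

1. Initial actions let the agent choose any $c\in[b]^{u-1}$ and move to state $(u,c)$ of the room.
2. At $(u,c)$, the expert draws a uniform label $y\in[b]$ and returns an action leading to $(u,c,y)$.
3. Initial actions let the agent move to any *door* $z\in[b]^m$ of the room that begins with $(c,y)$.
4. At a door, the expert draws a uniform room of the next level (a gate, after level $k$) and returns an action entering it.

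A sequential strategy obtains $y_u$ at $(u,(y_1,\dots,y_{u-1}))$ for $u=1,\dots,m$. It then asks at the door $(y_1,\dots,y_m)$, which serves all positions, and moves on to the next room. It obtains value 1 with $k(m+1)+1\le2km$ requests.

A label at position $u$ is anticipated if it equals coordinate $u$ of some $c$ or $z$ requested in that room in the same or an earlier batch. A returned room or gate is anticipated if it contains a request from the same or an earlier batch. Except with probability $2Q^2/b$, nothing is anticipated and no room or gate is returned twice. Assume this, and fix a deterministic optimal policy.

Any gate that is reached is then reached through a unique sequence of door actions. Let $\tau_1,\dots,\tau_k$ be their batch numbers, and put $\tau_0=0$. Consider the positions of the $j$th room from which the policy continues to the $j$th door. Since nothing is anticipated, their labels were obtained in strictly increasing batches, all after $\tau_{j-1}$ and before $\tau_j$. So the gate is reached with probability at most
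$$\prod_{j=1}^k\frac{\tau_j-\tau_{j-1}}m\le\left(\frac{H}{km}\right)^k\le(8/m)^k.$$
At most $Q$ gates pay a reward. With $Q=(m/8)^k/4$, the value is at most $1/4+2Q^2/b<1/2$. □

**Panel Maze** proves (c). Combination Lock becomes easy once about $km$ batches are allowed. To withstand many more, we give each room many positions and let each door check only a small *panel* of them. For $f:[N]\to[r]$ and $F\subseteq[N]$, let $\mathrm{inc}_f(F)$ be the size of the largest subset of $F$ on which $f$ is strictly increasing.

**Lemma 4. (Panels)** *Let $m,r\ge2$ be integers, $\ell=\lceil m\ln r\rceil$, $N=m^\ell$, and $M=\ell N$. There is a list of $M$ subsets of $[N]$, each of size $m$, such that every element lies in at most $6m\ell$ of them, and for every $f:[N]\to[r]$ the average of $\mathrm{inc}_f$ over the list is at most $7\sqrt m$.*

*Proof.* Identify $[N]$ with $[m]^\ell$ in lexicographic order. To draw a panel, choose a uniform $j\in[\ell]$ and a uniform prefix $p\in[m]^{j-1}$. For each $a\in[m]$, let $u_a$ consist of $p$, then $a$, then an independent uniform suffix. Note that $u_1<\dots<u_m$.

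Fix $f$, and let $\phi_p$ be the law of $f$ at a uniform string with prefix $p$. The chain rule for mutual information gives $\mathbb E_{j,p,a}\,\mathrm{KL}(\phi_{pa}\|\phi_p)\le(\ln r)/\ell\le1/m$.[3] By the Pinsker and Jensen inequalities, the average total variation distance between $\phi_{pa}$ and $\phi_p$ is at most $1/\sqrt m$. So we can couple $f(u_1),\dots,f(u_m)$ with independent draws from $\phi_p$, with at most $\sqrt m$ disagreements in expectation.

The independent draws contain a strictly increasing subsequence of length $q=\lceil4\sqrt m\rceil$ with probability at most $\binom mq/q!\le(e^2m/q^2)^q\le2^{-q}$. Hence
$$\mathbb E\,\mathrm{inc}_f\le(q-1)+m2^{-q}+\sqrt m\le6\sqrt m.$$

Draw $M$ panels independently. By Hoeffding's inequality, their average exceeds $7\sqrt m$ with probability at most $e^{-2M/m}\le r^{-2N}$. The number of panels containing a given element is binomial with mean $m\ell$, so it exceeds $6m\ell$ with probability at most $2^{-6m\ell}$. A union bound over the $r^N$ functions and $N$ elements leaves positive probability. □

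Since extra batches cannot raise the price, take $r=\lfloor\exp((\ln S)^{1/3})\rfloor$. Put $m=\lfloor(\ln S)^{1/15}\rfloor$, $k=\lfloor(H-1)/3\rfloor$, and $b=(mM)^{2k}$. Fix the panels of Lemma 4, treating repeats as distinct. Let $\mathrm{pre}(u)$ be the set of $v<u$ that share a panel with $u$.

A room of height 0 is a gate. A room of height $j\ge1$ has positions $[N]$. It also has its own room of height $j-1$ for every pair $(F,z)$, where $F$ is a panel and $z\in[b]^F$. Entering a room of positive height means moving to position $u$ with probability proportional to the number of panels containing $u$. The episode begins by entering a room of height $k$. Three steps follow each entry.

1. Initial actions let the agent choose any $c\in[b]^{\mathrm{pre}(u)}$ and move to $(u,c)$.
2. At $(u,c)$, the expert draws a uniform label $y\in[b]$. Each time the returned action is taken, it moves to $(u,c,y,F)$ for a uniformly random panel $F$ containing $u$.
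3. Initial actions let the agent enter any room $(F,z)$ with $z(u)=y$ and $z(v)=c(v)$ for all $v\in F$ with $v<u$.

There are at most $2(Mb^m)^k$ rooms, each with at most $3NMb^{6m^2\ell+1}$ states. For large $S$ we have $k\le m^{1/4}/56$. The logarithm of the number of states is therefore $O(km^2\ell^2\ln m)$, which is at most $m^5\ln^2r\le\ln S$ for large $S$.

A sequential strategy obtains $y(u)$ at $(u,y|_{\mathrm{pre}(u)})$ for $u=1,\dots,N$, and recurses into the $M$ rooms $(F,y|_F)$. Its value is 1. Its cost satisfies $B_0=1$ and $B_j=N+MB_{j-1}$, so $B_k\le2M^k$.

For a batch strategy, a label at position $v$ is anticipated if it equals $c(v)$ for some $(u,c)$ requested in that room in the same or an earlier batch. Assume that nothing is anticipated, and fix a deterministic optimal policy and a room. If the policy goes from position $u$ to $(u,c_u)$ and takes an added action with label $y_u$, let $f(u)$ be the batch in which that action was obtained. Otherwise put $f(u)=1$.

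Suppose two positions $v<u$ of a panel $F$ both continue to the room $(F,z)$. Then $c_u(v)=z(v)=y_v$, so $f(v)<f(u)$. Thus at most $\mathrm{inc}_f(F)$ positions continue to $(F,z)$.

Call $F$ *easy* in this room if $\mathrm{inc}_f(F)>m^{3/4}$. By Lemma 4, at most a $7m^{-1/4}$ fraction of the panels are easy. Given entry to the room, each pair $(u,F)$ with $u\in F$ occurs with probability at most $1/(mM)$. So the episode leaves through an easy panel with probability at most $7m^{-1/4}$. If $F$ is not easy, the episode enters any given room $(F,z)$ with probability at most $1/(m^{1/4}M)$.

Each gate lies below a unique sequence of rooms, and at most $Q$ gates pay a reward. The value is therefore at most
$$7km^{-1/4}+\frac{Q}{(m^{1/4}M)^k}+\frac{Q^2}b.$$
For $Q=(m^{1/4}M)^k/8$, this is at most $1/8+1/8+1/64<1/2$. Hence the price is at least $m^{k/4}/16$. Since $k\ge H/6$, this exceeds $(\ln S)^{H/400}$ for large $S$. □

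[3] Averaging over scales to find one at which neighboring intervals look alike is a known device; see Feige, Koren, and Tennenholtz 2014.

**Orchard** shows why Theorem 1 assumes that the $\mu_s$ are known. Fix $r$, let $H=2$, and take the states to be the nodes of a $b$-ary tree of depth $m=16r$. The episode starts at the root. For each leaf, the root has an initial action that moves to a uniform non-root node on the path to that leaf. Each non-root node is independently a gate with probability $b^{-1/2}$, and the agent learns whether it is only by asking there.

A sequential strategy asks at all children of its current node and descends to a gate if there is one. With $mb$ requests its value is at least $1-e^{-\sqrt b}$.

For an $r$-batch strategy, return above $1/4$ requires four gates on one path that were first requested in the same batch. Choosing the deepest of the four first, a union bound shows that this has probability at most $Qm^3/b^2$. With $Q=b^2/(8m^3)$, the value is at most $3/8$. So for large $b$, matching the sequential strategy costs a factor of at least $b/(8m^4)=S^{\Omega(1/r)}$, even at horizon 2.

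## References

Agarwal, A.; Assadi, S.; and Khanna, S. 2019. Stochastic submodular cover with limited adaptivity. In *SODA*.

Bárány, I., and Larman, D. G. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35(2):274–291.

Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*.

Chandak, Y.; Theocharous, G.; Nota, C.; and Thomas, P. S. 2020. Lifelong learning with a changing action set. In *AAAI*.

Christ, M.; Korten, O.; Malkin, T.; Mazor, N.; and Patel, S. 2026. Merkle trees minimize verifier complexity in the ROM. arXiv:2611.33508.

Cohen, B., and Pietrzak, K. 2018. Simple proofs of sequential work. In *EUROCRYPT*.

Erdős, P.; Graham, R. L.; and Szemerédi, E. 1975. On sparse graphs with dense long paths. *Computers and Mathematics with Applications* 1:365–369.

Esfandiari, H.; Karbasi, A.; and Mirrokni, V. 2021. Adaptivity in adaptive submodularity. In *COLT*.

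Feige, U.; Koren, T.; and Tennenholtz, M. 2014. Chasing ghosts: Competing with stateful policies. In *FOCS*.

Gupta, A.; Nagarajan, V.; and Singla, S. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*.

Harsha, P.; Jain, R.; McAllester, D.; and Radhakrishnan, J. 2010. The communication complexity of correlation. *IEEE Transactions on Information Theory* 56(1):438–449.

Li, J.; Liu, Y.; and Zhang, Y. 2025. Adaptivity gaps for stochastic probing with subadditive functions. In *FOCS*.

Mahmoody, M.; Moran, T.; and Vadhan, S. 2013. Publicly verifiable proofs of sequential work. In *ITCS*.

Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2017. Where to add actions in human-in-the-loop reinforcement learning. In *AAAI*. With supplement.

Perchet, V.; Rigollet, P.; Chassang, S.; and Snowberg, E. 2016. Batched bandit problems. *Annals of Statistics* 44(2):660–681.

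Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

Unruh, D. 2007. Random oracles and auxiliary input. In *CRYPTO*.

Xu, J.; Jain, V.; Wilder, B.; and Singh, A. 2025. Online decision making with generative action sets. arXiv:2509.25777.

Zhang, K.; Niu, H.; Shi, L.; Li, D.; Qu, G.; and Deng, Z. 2026. Ask to learn: Query-based collaborative reinforcement learning. arXiv:2610.27606.
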